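# Sharp limits on saddle points for one-shot Gaussian estimation in the presence of a low-cost reactive jammer

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor reports a Gaussian vector to an estimator over a collision channel, at cost $c>0$ per packet. A reactive jammer senses the channel and may block it, busy or idle, at cost $d>0$. Zhang and Vasconcelos constructed a saddle point for every Gaussian source when the jammer cannot sense, and left the reactive case open. Let $\lambda$ and $T$ be the largest eigenvalue and the trace of the covariance matrix. We prove that, whatever the value of $c$, the reactive game has no saddle point if $d\le 2\lambda/\pi$, and not even a local one if $d\le(0.269\ldots)\lambda$. Both constants are best possible for every covariance matrix. In the larger range $d\le\max\{2T/3,T-\lambda\}$, a saddle point exists if and only if $c$ is at most an explicit function of $d$ and $\lambda$. We then determine how far a secret key can improve the minimax policy as $d\to0$ with $c$ and the source fixed. Relative to switching the sensor off, the best keyless policy saves $\exp(-(1+o(1))c^2/(8\lambda d))$. One biased secret coin saves $\Theta(d)$, which is optimal.

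## I. Introduction

A battery-powered sensor saves energy by staying silent when its measurement is unremarkable. On a shared wireless medium, this exposes it to a reactive jammer, which listens before it spends energy of its own. The sensor has one defense. If the receiver can tell a collision from silence, then even a destroyed packet carries information. The jammer can answer by creating collisions on an idle channel.

Zhang and Vasconcelos [1], [2] modeled this conflict as a zero-sum game between the jammer and a coordinator who designs the sensor and the estimator. For a proactive jammer, which does not listen, they found a saddle point for every Gaussian source. For a reactive jammer, they computed approximate first-order Nash equilibria of a minimax problem and left open whether saddle points exist [1, Sec. III-C]. We ask how far their existence theorem extends to the reactive jammer, and how much their minimax value can be improved.

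Gaussian jamming games go back to Başar [3]. For additive channels, Başar and Wu [4] compared deterministic and stochastic encoders and obtained a mixed saddle point by means of a side channel. Akyol [5] studied jamming with and without common randomness. The idea that a shared secret can restore an equilibrium comes from this literature. Gupta et al. [6] studied a jammer that observes the transmission decision, with the receiver held fixed. Vasconcelos and Martins [7] showed that distinguishing collisions from silence leads to asymmetric thresholds. None of these works decides existence in the game of [1].

The obstruction we find is that false collisions give the sensor's signal increasing returns at low transmission rates. This is a nonconcavity in the value of information, of the kind described by Radner and Stiglitz [8]. A cheap jammer forces the sensor into that range. The keyed policy that escapes it is an on-off scheme reminiscent of flash signaling [9].

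For a nondegenerate Gaussian source of any dimension and costs $c,d>0$, our contributions are as follows.

1. For $d\le\max\{2T/3,T-\lambda\}$, we give a necessary and sufficient condition for a saddle point and find all saddle points (Theorem 1). None exists when $d\le2\lambda/\pi$, and this constant is sharp.
2. We find the sharp threshold $d\le(0.269\ldots)\lambda$ under which no value of $c$ admits a local saddle point (Theorem 2). There, no exact first-order equilibrium is even locally optimal for the coordinator.
3. Beyond the existence boundary, we compute the exact value of the game with a secret key, under a condition that holds, for example, when $d\le T-\lambda$ (Theorem 3).
4. As $d\to0$ with $c$ and the source fixed, we find the exact exponent of the savings attainable with $K$ equiprobable keys. A constant fraction of the optimal savings requires $\log_2(1/d)-O(1)$ fair secret bits, and this many suffice (Theorem 4).

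We do not determine the existence boundary for $d>\max\{2T/3,T-\lambda\}$.

## II. System Model

### A. Sensor, jammer and estimator

We use the point-to-point model of [1]. The sensor observes $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^m$, with $\Sigma$ positive definite, and transmits with probability $\gamma(X)$. The jammer blocks an idle channel with probability $\alpha$ and a busy one with probability $\beta$. The estimator outputs $X$ if the packet arrives, $\hat x_0$ after silence, and $\hat x_1$ after a collision.

Write $\psi=(\gamma,\hat x_0,\hat x_1)$ and $\varphi=(\alpha,\beta)\in[0,1]^2$. The coordinator minimizes, and the jammer maximizes,

$$\mathcal J(\psi,\varphi)=\mathbf E\big[\gamma(X)\ell_1(X)+(1-\gamma(X))\ell_0(X)\big],\tag{1}$$

where

$$\ell_1(x)=\beta(\|x-\hat x_1\|^2-d)+c,\qquad \ell_0(x)=\alpha(\|x-\hat x_1\|^2-d)+(1-\alpha)\|x-\hat x_0\|^2 .$$

Minimizing over $\gamma$ gives $\tilde{\mathcal J}(\hat x,\varphi)=\mathbf E\min\{\ell_0(X),\ell_1(X)\}$, where $\hat x=(\hat x_0,\hat x_1)$.

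Let $p=\mathbf E\gamma(X)$, $q=1-p$ and $s=\mathbf E[X\gamma(X)]$. The conditional means of $X$ given no transmission and given transmission are $\mu_0=-s/q$ and $\mu_1=s/p$. The cost is affine in $\varphi$, with slopes

$$\partial_\alpha\mathcal J=q\big(\|\hat x_1-\mu_0\|^2-\|\hat x_0-\mu_0\|^2-d\big),\qquad \partial_\beta\mathcal J=\mathbf E\big[\gamma(X)(\|X-\hat x_1\|^2-d)\big].\tag{2}$$

### B. Equilibria and secret keys

**Definition 1 (Saddle points).** A pair $(\psi^\star,\varphi^\star)$ is a *saddle point* if
$$\mathcal J(\psi^\star,\varphi)\le\mathcal J(\psi^\star,\varphi^\star)\le\mathcal J(\psi,\varphi^\star)$$
for all $\psi$ and $\varphi$. It is a *local saddle point* if this holds for all $\varphi$, all $\gamma$, and all $\hat x$ in a neighborhood of $\hat x^\star$.

At an exact first-order Nash equilibrium [1, Def. 3 with $\varepsilon=0$], $\gamma$ and $\varphi$ are already best responses. Such an equilibrium is therefore a local saddle point precisely when $\hat x$ locally minimizes $\tilde{\mathcal J}(\cdot,\varphi)$.

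A *key* is a finite-valued random variable, independent of $X$, that is known to the sensor and the estimator but not to the jammer. If key value $k$ has probability $w_k$ and selects the policy $\psi_k$, the guaranteed cost is $\max_\varphi\sum_kw_k\mathcal J(\psi_k,\varphi)$. Let $V_K$ be its infimum with $K$ equiprobable values, and $V_\infty$ its infimum over all keys.

Since (1) is affine in $\gamma$ and in $\varphi$, the minimax theorem gives $V_1=\inf_{\hat x}\max_\varphi\tilde{\mathcal J}$. This is the minimax value studied in [1]. The policy $\psi_{\rm off}=(0,0,0)$ has cost $T-d\alpha$ and guarantees $T$, so we call $T-V_K$ the *savings*.

### C. Gaussian notation

Replacing $(X,c,d)$ by $(X/\sqrt\lambda,c/\lambda,d/\lambda)$ divides the cost by $\lambda$. **From now on $\lambda=1$**, so that $T\ge1$.

Let $Z$ be standard normal, with density $f$ and distribution function $\Phi$. We parametrize $p\in(0,1)$ by $t$ through $q=\Phi(t)$. Suppressing the argument $t$, set
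$$h=f/q,\qquad M=f/p,\qquad v_0=1-h(t+h),\qquad v_1=1-M(M-t).$$
Then $-h$ and $v_0$ are the mean and variance of $Z$ given $Z\le t$. Likewise, $M$ and $v_1$ are its mean and variance given $Z>t$. We have $h'=v_0-1$ and $M'=1-v_1$. Define also

$$r=2t+h-M,\qquad S=h+r,\qquad Q(t,u)=(t+h-u)^2+hu.\tag{3}$$

Let $t_1$ be the unique solution of $t+h(t)=1$, and put $h_1=h(t_1)$. Numerically, $h_1^2\approx0.2693$.

**Lemma 1.**

- (a) $1-v_1<(h+M)^2/3$ for all $t$.
- (b) $Q(t,M)<1$ for all $t$. In particular, $hM<1$.
- (c) On $[0,\infty)$, $S$ increases strictly from $\sqrt{2/\pi}$ to $\infty$. The function $r$ is odd and strictly increasing, and $r<M$.
- (d) If $u>0$ and $h+u\le h_1$, then $Q(t,u)>1$.
- (e) $v_1+(M-r)^2>2/3$ for $0\le t\le1$, and $rM>1$ for $t\ge1$.

*Proof:* See the Appendix. ∎

Every $\gamma$ with transmission probability $p$ satisfies

$$\|s\|\le f(t).\tag{4}$$

Indeed, the projection of $X$ on a unit vector has the form $\sigma Z$ with $0<\sigma\le1$, and $\mathbf E[Z\gamma(X)]\le\mathbf E(Z-t)_++tp=f(t)$.

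For a unit top eigenvector $e$ of $\Sigma$, define the half-space policy
$$\psi_{t,u}:\qquad\gamma(x)=\mathbf 1(e^{\mathsf T}x>t),\qquad\hat x_0=-he,\qquad\hat x_1=ue.$$
For this policy, (2) becomes

$$\partial_\alpha\mathcal J=q\big((h+u)^2-d\big),\qquad\partial_\beta\mathcal J=p\big(T-1+v_1+(M-u)^2-d\big).\tag{5}$$

## III. Saddle Points Without a Key

Throughout this section we assume

$$d\le\max\{2T/3,\;T-1\}.\tag{A}$$

This holds for every source when $d\le2/3$, and in particular when $d\le2/\pi$.

### A. The jammer blocks every packet

We use Ehrhard's inequality [10]. If $\nu$ is the standard Gaussian measure, $C_0,C_1$ are nonempty convex sets and $\theta\in[0,1]$, then
$$\Phi^{-1}\big(\nu(\theta C_1+(1-\theta)C_0)\big)\ge\theta\,\Phi^{-1}(\nu(C_1))+(1-\theta)\,\Phi^{-1}(\nu(C_0)).$$

**Lemma 2.** Suppose that the sensor is silent exactly on a convex set, that $0<p<1$, and that $\|\hat x_1-\mu_0\|^2\le d$. Under (A), $\partial_\beta\mathcal J>0$.

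*Proof:* In an eigenbasis of $\Sigma$, write $X_i=\sqrt{\lambda_i}Z_i$. Let $C$ be the silent set in the coordinates $Z_i$, and put $z_i=\mathbf E[Z_i\gamma(X)]$. By Ehrhard's inequality, $\nu(C-y)=\Phi(g(y))$ with $g$ concave and $g(0)=t$.

The function $y\mapsto\nu(C-y)$ is smooth. Its first two derivatives in $y_i$ at $0$ are $-z_i$ and $-\mathbf E[(Z_i^2-1)\gamma(X)]$. Hence $\partial_i^2g(0)\le0$ reads
$$\mathbf E[(Z_i^2-1)\gamma(X)]\ge tz_i^2/f .$$
The variance of $Z_i$ given transmission is therefore at least
$$1+\frac{tz_i^2}{pf}-\frac{z_i^2}{p^2}=1-(1-v_1)\frac{z_i^2}{f^2}.$$

Let $\delta=\|\mu_1-\mu_0\|=\|s\|/(pq)$ and $\kappa=(1-v_1)/(h+M)^2$. Multiply by $\lambda_i$ and sum, using $h+M=f/(pq)$. The total variance of $X$ given transmission is at least $T-\kappa\delta^2$. Since $\|\mu_1-\hat x_1\|\ge\delta-\sqrt d$, we obtain
$$\partial_\beta\mathcal J/p\ \ge\ T-d-\kappa\delta^2+(\delta-\sqrt d)_+^2 .$$

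By (4), $\delta\le h+M$, so $\kappa\delta^2<1$. This settles the case $d\le T-1$. By Lemma 1(a), $\kappa<1/3$. The minimum of the right side over $\delta$ is then $T-d/(1-\kappa)>T-3d/2$, which settles the case $d\le2T/3$. ∎

**Proposition 1.** Under (A), every local saddle point has $\alpha<1$, $\beta=1$ and $\hat x_0\ne\hat x_1$.

*Proof:* At a local saddle point, $\gamma$ selects the smaller of $\ell_0$ and $\ell_1$ almost everywhere. Each $\hat x_j$ is the conditional mean of $X$ given its channel output, whenever that output has positive probability.

**Suppose $\alpha=1$.** The silent set is then a ball of positive radius centered at $b=\hat x_1$, or all of $\mathbb R^m$. The collision probability given $X=x$ is thus $\omega(x-b)$ for an even function $\omega\ge0$ that equals one near the origin. The conditional mean property gives $\mathbf E[(X-b)\omega(X-b)]=0$. Take the inner product with $\Sigma^{-1}b$, put $\xi=b^{\mathsf T}\Sigma^{-1}y$, and symmetrize in $y=x-b$. This yields
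$$\int\xi\sinh(\xi)\,\omega(y)\exp(-y^{\mathsf T}\Sigma^{-1}y/2)\,dy=0.$$
Hence $b=0$, and so $\mu_0=0$. Now (2) gives $\partial_\alpha\mathcal J<0$, which contradicts $\alpha=1$.

**Suppose $\beta<1$.** The quadratic $\ell_0-\ell_1$ has leading term $(1-\beta)\|x\|^2$, so the silent set is a ball or a null set. If it is null, then $\partial_\beta\mathcal J\ge T-d>0$. Otherwise $0<p<1$, and $\alpha<1$ implies both $\hat x_0=\mu_0$ and $\partial_\alpha\mathcal J\le0$. By (2), Lemma 2 applies and gives $\partial_\beta\mathcal J>0$. Either conclusion contradicts $\beta<1$.

**Suppose $\hat x_0=\hat x_1=b$.** With $\beta=1$, the difference $\ell_1-\ell_0$ is the constant $c_\alpha:=c-d(1-\alpha)$. Moving both symbols together changes $\tilde{\mathcal J}$ only through the term $\|b\|^2$, so $b=0$. Whenever the symbols differ, $\ell_1-\ell_0$ is a nonconstant affine function, and therefore $\tilde{\mathcal J}<\min\{\mathbf E\ell_0,\mathbf E\ell_1\}$.

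If $c_\alpha\le0$, the present cost is $\mathbf E\ell_1$, which does not depend on $\hat x_0$. Moving $\hat x_0$ lowers the cost. If $c_\alpha>0$, then $\gamma=0$, and (2) forces $\alpha=0$. The present cost is $\mathbf E\ell_0$, which does not depend on $\hat x_1$. Moving $\hat x_1$ lowers the cost. Both cases contradict local optimality. ∎

### B. Optimality of half-space policies

Fix $\varphi=(\alpha,1)$ with $\alpha<1$, and let $a=\alpha/(1-\alpha)$. For a given $\gamma$ with $0<p<1$, the best symbols are $\hat x_0=-s/q$ and $\hat x_1=s/(p+a)$. Substituting them into (1) gives

$$\min_{\hat x}\mathcal J=T-d\alpha+c_\alpha p-\frac{\|s\|^2}{q(p+a)}.\tag{6}$$

By (4), every policy satisfies

$$\mathcal J(\psi,(\alpha,1))\ge T-d\alpha+c_\alpha p-G_a(p),\qquad G_a(p):=\frac{f(t)^2}{q(p+a)}.\tag{7}$$

Here $G_a$ extends continuously by $G_a(0)=G_a(1)=0$, and (7) remains valid at the endpoints. For $0<p<1$, equality is attained by $\psi_{t,u}$ with $u=f/(p+a)$. For fixed $t$, this relation is a bijection between $\alpha\in[0,1)$ and $u\in(0,M]$:

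$$1-\alpha=\frac{u}{q(h+u)}.\tag{8}$$

In particular, $\alpha=0$ corresponds to $u=M$. Equations (6)–(8) do not use (A).

**Proposition 2.** Under (A), the saddle points (respectively, local saddle points) are, up to null sets, exactly the pairs $(\psi_{t,u},(\alpha,1))$ satisfying (8) for which

1. $u=u_d(t):=\min\{M,\sqrt d-h\}>0$, and
2. $p$ is a global (respectively, local) maximizer of $p'\mapsto G_a(p')-c_\alpha p'$ on $[0,1]$.

*Proof:* Consider a local saddle point. By Proposition 1, $\ell_1-\ell_0$ is a nonconstant affine function. The sensor thus transmits on a half-space, with some normal $n$, and
$$\|s\|^2=f(t)^2\,\frac{n^{\mathsf T}\Sigma^2n}{n^{\mathsf T}\Sigma n}.$$
The best symbols depend continuously on $(n,t)$, so $(n,t)$ locally minimizes (6). The fraction is the Rayleigh quotient of $\Sigma$ at $\Sigma^{1/2}n$, and all its local maxima are global. Hence $n$ is a top eigenvector, the policy is $\psi_{t,u}$, and the local form of condition 2 holds. At a saddle point its global form holds, because (7) is attained.

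By (5), $\alpha<1$ is a best response if and only if $h+u\le\sqrt d$, with equality when $\alpha>0$. This is condition 1.

Conversely, under condition 1, $\alpha$ is a best response, and so is $\beta=1$ by Lemma 2. In the global case, (7) shows that $\psi_{t,u}$ is a best response. In the local case, the best $\gamma$ for nearby symbols is a half-space whose probability is near $p$, and (7) applies again. ∎

### C. Characterization of saddle points

The function $G_a$ need not be concave. Nevertheless, a stationary point has only one competitor to beat, namely never transmitting.

**Proposition 3.** Fix $a\ge0$ and $p\in(0,1)$, and let $u=f/(p+a)$.

1. $G_a''(p)$ has the sign of $Q(t,u)-1$. It is negative if $u\ge r$.
2. For $\zeta\in\mathbb R$, $p$ maximizes $G_a(p')-\zeta p'$ on $[0,1]$ if and only if $G_a'(p)=\zeta$ and $u\ge r$.
3. If $u=r$, then $p$ is the unique maximizer of $G_a(p')/p'$ on $(0,1]$.

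*Proof:* We have $G_a=hu$, and
$$\frac{dt}{dp}=-\frac1f,\qquad\frac{df}{dp}=t,\qquad\frac{dh}{dp}=\frac{h(t+h)}f,\qquad\frac{du}{dp}=\frac{u(t-u)}f.$$
Consequently,

$$G_a'=\frac{u(2t+h-u)}q,\qquad G_a''=\frac{2G_a}{f^2}\big(Q(t,u)-1\big),\qquad D:=G_a-pG_a'=\frac{G_a}M(u-r).\tag{9}$$

Comparing coefficients of $u$ in (3) gives the identity
$$Q(t,u)=Q(t,M)-(M-u)(u-r).$$
Since $u\le M$, Lemma 1(b) shows that $u\ge r$ implies $Q(t,u)<1$. This proves part 1.

It follows that $D'=-pG_a''>0$ wherever $D\ge0$. Once $D$ is nonnegative, it is therefore positive at all larger $p$. Also $D>0$ for $p\ge1/2$, where $r\le0$. So there is $p_a\in[0,1/2]$ with $D<0$ on $(0,p_a)$ and $D>0$ on $(p_a,1)$. The function $G_a$ is concave on $[p_a,1]$. Since $(G_a/p)'=-D/p^2$, part 3 follows.

In part 2, necessity follows from stationarity and comparison with $p'=0$. For sufficiency, note that $p\ge p_a$. By concavity, $p$ is a maximizer on $[p_a,1]$, with value $D(p)\ge0$. For $p'<p_a$, the monotonicity of $G_a(p')/p'$ gives
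$$G_a(p')-\zeta p'\le\frac{p'}{p_a}\big(G_a(p_a)-\zeta p_a\big)\le D(p).\qquad∎$$

By (8) and (9), the stationarity condition $G_a'(p)=c_\alpha$ is

$$c=\mathcal C(t,u):=\frac uq\Big(2t+h-u+\frac d{h+u}\Big).\tag{10}$$

For $d>2/\pi$, let $\tau>0$ solve $S(\tau)=\sqrt d$. For $d\le2/\pi$, let $\tau=0$. Define

$$c^\star(d)=\frac{2\,r(\tau)\,(\tau+h(\tau))}{\Phi(\tau)}.\tag{11}$$

Thus $c^\star(d)=0$ for $d\le2/\pi$, and $c^\star(d)>0$ otherwise.

**Theorem 1 (Existence boundary).** Let $c,d>0$ and assume (A). A saddle point exists if and only if $c\le c^\star(d)$. In that case it is unique up to null sets and the choice of $e$. It equals $(\psi_{t,u},(\alpha,1))$, where $\alpha$ is given by (8), $u=u_d(t)$, and $t$ is the unique solution of (10) with $u_d(t)>0$ and $t\le\tau$.

In particular, for every $\Sigma$, there is no saddle point if $d\le2/\pi$. For every $d\in(2/\pi,2/3]$, there is one for all sufficiently small $c$.

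*Proof:* By Propositions 2 and 3, saddle points correspond to the values of $t$ with
$$u_d(t)>0,\qquad u_d(t)\ge r(t),\qquad c=\mathcal C(t,u_d(t)).$$
The first condition says that $t>t_d$, where $h(t_d)=\sqrt d$. Since $r<M$, the second says that $S(t)\le\sqrt d$.

**Case 1: $d\le2/\pi$.** Here $t>t_d\ge0$, so $S(t)>\sqrt{2/\pi}\ge\sqrt d$ by Lemma 1(c). No $t$ qualifies.

**Case 2: $d>2/\pi$.** Here $t_d<0$. On $(t_d,0]$ we have $r\le0<u_d$. Together with Lemma 1(c), this shows that the first two conditions hold exactly on $(t_d,\tau]$.

The function $t\mapsto\mathcal C(t,u_d(t))$ is continuous, tends to $0$ as $t\downarrow t_d$, and equals $c^\star(d)$ at $\tau$. It remains to show that it is strictly increasing.

The set where $u_d=M$ is an interval, possibly empty, because $h+M$ is convex (see the Appendix). There $\mathcal C=d+G_0'(p)$, which increases strictly with $t$ because $G_0''<0$.

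Elsewhere $u=\sqrt d-h$ and $\mathcal C=2uB/q$, where $B=t+h>0$. Using $u'=hB$, $B'=1-hB$ and $q'=hq$, we get
$$uB\,\frac{d}{dt}\log\mathcal C=hB^2-2huB+u=(h+u)(B-u)^2+u\big(1-Q(t,u)\big).$$
This is positive by part 1 of Proposition 3. ∎

### D. Local saddle points

**Theorem 2 (Threshold for local saddle points).** If $0<d\le h_1^2$, there is no local saddle point, for any $\Sigma$ and any $c>0$. If $d>h_1^2$ and (A) holds, there is one for all sufficiently small $c>0$.

*Proof:* If $d\le h_1^2$, then (A) holds. By Proposition 2, a local saddle point has $u>0$ and $h+u\le h_1$. Lemma 1(d) and Proposition 3 give $G_a''(p)>0$, so $p$ is not a local maximizer. This contradicts Proposition 2.

If $d>h_1^2$, then $t_d<t_1$. As $t\downarrow t_d$, we have $u_d(t)\downarrow0$ and
$$Q(t,u_d(t))\to(t_d+h(t_d))^2<1.$$
Meanwhile $\mathcal C=2u_d(t+h)/q$ tends to zero through positive values. Every small $c$ therefore satisfies (10) at a point where $G_a''<0$. Proposition 2 gives a local saddle point. ∎

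**Remark 1.** For $d\le h_1^2$, the first-order guarantee sought in [1] cannot be strengthened to local optimality by any algorithm. At every exact first-order equilibrium, arbitrarily small changes of $\hat x$ lower $\tilde{\mathcal J}(\cdot,\varphi)$.

### E. Numerical results

The following table lists rounded points of the boundary (11).

| $\tau$ | 0 | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|
| $d$ | 0.637 | 0.686 | 0.770 | 1.103 | 3.018 |
| $c^\star(d)$ | 0 | 0.546 | 1.074 | 2.334 | 7.075 |

The convergence experiments of [1] use unnormalized costs $c=d=1$. Our results classify all but one of them.

- For $\Sigma=I_m$ with $m\ge2$, a saddle point exists. Indeed, $\tau>1/2$, so $c^\star(1)>\mathcal C(\tfrac12,1-h(\tfrac12))>1.4$. It has $t\approx0.21$, $\alpha\approx0.43$ and $\beta=1$, independently of $m$.
- For a scalar source of variance $3$, there is no saddle point.
- For a scalar source of variance $5$, there is no local saddle point.
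- The scalar source of variance $1$ lies outside (A).

**Remark 2.** Table I of [2] reports $\beta<1$ for variances $2$ to $5$. Those entries have $\alpha<1$ and $|\hat x_1-\hat x_0|>\sqrt d$. By (2) they are not exact first-order equilibria, so they do not conflict with Proposition 1.

## IV. Improvement by a Secret Key

### A. The exact value

In this section we drop assumption (A). Let $c>c^\star(d)$, and consider the equation

$$c=\mathcal C(t,r)=\frac rq\Big(M+\frac dS\Big),\qquad t>0.\tag{12}$$

Its right side equals $c^\star(d)$ at $\tau$ and tends to infinity, so there is a solution $t>\tau$. Set

$$\alpha^\star=1-\frac r{qS},\qquad w=\frac d{qS^2+dp}.\tag{13}$$

Both lie in $(0,1)$, because $0<r<M$ and $S^2>d$.

The solution of (12) is unique. Indeed, by part 3 of Proposition 3, any solution satisfies
$$c=d(1-\alpha^\star)+\max_{p'}G_a(p')/p',\qquad a=\alpha^\star/(1-\alpha^\star).$$
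The right side is strictly decreasing in $\alpha^\star$. This determines $\alpha^\star$, and $p$ is then the unique maximizer. The same argument applies when $d=0$.

**Theorem 3 (Optimality of an on-off policy).** Let $c>c^\star(d)$, let $t$ solve (12), and suppose that

$$d\le T-1+v_1+(M-r)^2.\tag{B}$$

Then
$$V_\infty=T-d\alpha^\star<V_1.$$
The value $V_\infty$ is attained by using $\psi_{t,r}$ with probability $w$ and $\psi_{\rm off}$ otherwise. Condition (B) holds if $d\le T-1$. It also holds if $d\le2T/3$ and $c\le1$.

*Proof:* By Proposition 3, $G_a(p')-c_{\alpha^\star}p'\le0$, with equality exactly at $p'\in\{0,p\}$. By (7), every policy costs at least $T-d\alpha^\star$ against $(\alpha^\star,1)$, and hence so does every keyed policy. Both $\psi_{t,r}$ and $\psi_{\rm off}$ attain this cost.

By (5), the slope of the proposed mixture in $\alpha$ is $wq(S^2-d)-(1-w)d=0$. Its slope in $\beta$ is nonnegative by (B). Thus $(\alpha^\star,1)$ is a best response, and $V_\infty=T-d\alpha^\star$.

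Suppose that $V_1=V_\infty$. Let $p'$ be a limit point of the transmission probabilities along a minimizing sequence for $V_1$. By (7),
$$T-d\alpha+c_\alpha p'-G_{\alpha/(1-\alpha)}(p')\le T-d\alpha^\star\qquad\text{for all }\alpha\in[0,1).$$
Taking $\alpha=\alpha^\star$ forces equality and $p'\in\{0,p\}$. The left side must then have zero derivative at $\alpha^\star$. That derivative is $-d$ if $p'=0$, and $q(S^2-d)>0$ if $p'=p$, a contradiction.

Finally, (B) is immediate if $d\le T-1$. If $c\le1$, then (12) gives $rM\le1$. By Lemma 1(e), $t<1$ and the right side of (B) exceeds $T-1/3\ge2T/3$. ∎

### B. Keys of limited size

Let $L(x)=\mathbf E(Z-x)_+$. Both $\log L(x)$ and $\log\Phi(-x)$ are asymptotic to $-x^2/2$ as $x\to\infty$.

**Lemma 3 (Lower bound on the cost).** If $d<c$, then
$$T-V_K\le\frac{4d}{c-d}\,\sup\Big\{xL(x-1):\ x\ge\frac{c-d}{2\sqrt{Kd}}\Big\}.$$

*Proof:* Let key value $k$ have transmission probability $p_k=\Phi(-t_k)$, allowing $t_k=\pm\infty$. Put
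$$b_k=f(t_k)+p_k=\mathbf E[(Z+1)\mathbf 1(Z>t_k)].$$
Since $hM<1$, we have $f^2/q=f^2+p^2hM\le(f+p)^2$. Hence $G_a(p_k)\le b_k^2/a$ for $a>0$.

Write $\langle\cdot\rangle$ for the average over $k$. Use (7) with $\alpha\le a$ and $c_\alpha\ge c-d$. The guaranteed savings are at most
$$\inf_{a>0}\big(da+\langle b_k^2\rangle/a\big)-(c-d)\langle p_k\rangle=2\sqrt{d\langle b_k^2\rangle}-(c-d)\langle p_k\rangle .$$
If all $b_k$ vanish, this is zero. Otherwise let $y_k=b_k\sqrt{d/\langle b_k^2\rangle}$. Then $\langle y_k^2\rangle=d$ and $y_k\le\sqrt{Kd}$, and the bound equals $\langle2y_kb_k-(c-d)p_k\rangle$.

Terms with $y_k=0$ vanish. For the others, put $x_k=(c-d)/(2y_k)$. Then
$$2y_kb_k-(c-d)p_k\le2y_kL(x_k-1)=\frac{4y_k^2}{c-d}\,x_kL(x_k-1).$$
Averaging over $k$ completes the proof. ∎

**Lemma 4 (Achievability).** Let $w\in(0,1]$, $y=\sqrt{d/w}$ and $t=1+(c+y^2)/(2y)$. Suppose that $hM\le y/2$. Using $\psi_{t,y-h}$ with probability $w$ and $\psi_{\rm off}$ otherwise guarantees savings of at least $(d/y)\Phi(-t)$.

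*Proof:* By (5), the slope in $\alpha$ is $wq(y^2-d)-(1-w)d=-dp(1-w)\le0$. We may therefore take $\alpha=0$, and then $\psi_{\rm off}$ costs $T$.

Let $u=y-h$. Since $M>t>1$, we have $0<u<y$. For every $\beta$ we have $\ell_1(x)\le\|x-ue\|^2+c$. Replacing the conditional mean $\hat x_0$ by $0$ can only raise the cost. Hence
$$T-\mathcal J(\psi_{t,u},(0,\beta))\ge p(2uM-u^2-c)\ge p(2yt-2hM-y^2-c)\ge py.$$
Multiply by $w=d/y^2$. ∎

The hypothesis $hM\le y/2$ holds for all $y\ge2$, by Lemma 1(b). It also holds for all $y$ up to some $y_0(c)>0$, because $t\ge c/(2y)$ and $hM=O(te^{-t^2/2})$.

**Theorem 4 (Value of a key against a cheap jammer).** Fix $\Sigma$ and $c>0$, and let $d\to0$.

1. $(T-V_\infty)/d\to\alpha_0\in(0,1)$, where $\alpha_0=1-r/(qS)$ at the positive solution of $rM/q=c$.
2. For each fixed $K\ge1$,
$$T-V_K=\exp\Big(-(1+o(1))\frac{c^2}{8Kd}\Big).$$
3. If $K$ depends on $d$, then $(T-V_K)/(T-V_\infty)$ stays bounded away from zero if and only if $Kd$ does.

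*Proof:* For small $d$ we have $c^\star(d)=0$. The solution of (12) stays bounded, because $rM\le c$. Thus $v_1$ is bounded away from zero, and (B) eventually holds. Every limit point of $t$ is positive and solves (12) with $d=0$, and that solution is unique. Theorem 3 now gives part 1.

For part 2, the upper bound is Lemma 3, and the lower bound is Lemma 4 with $w=1/K$.

For part 3, suppose first that $Kd\to0$ along a subsequence. Lemma 3 then gives $T-V_K=o(d)$ along it. Suppose instead that $Kd\ge\epsilon>0$, where we may take $\epsilon\le y_0(c)^2$. The key can implement the probability $w=\lceil Kd/\epsilon\rceil/K$, which lies in $[d/\epsilon,2d/\epsilon]$. Then $y^2\in[\epsilon/2,\epsilon]$, and Lemma 4 gives savings of at least a constant times $d$. In both cases, compare with part 1. ∎

**Remark 3.** The same lemmas exclude saddle points for every fixed $\Sigma$ and $d$ once $c$ is large, even outside (A). Lemma 3 gives $T-V_1\le e^{-\Omega(c^2)}$. Lemma 4 with $y=\sqrt c$ gives $T-V_\infty\ge e^{-O(c)}$. A saddle point would force $V_1=V_\infty$.

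## V. Concluding Remarks and Future Work

The saddle point theorem of [1] does not extend to a reactive jammer whose cost is at most $2\lambda/\pi$. This is the variance explained by the sign of the first principal component. For larger costs within (A), existence is governed by one curve that depends on the source only through $\lambda$. Against a cheap jammer, the minimax policy saves exponentially little, while a secret on-off schedule saves an amount proportional to the jamming cost. The model of [1] already assumes encrypted packets, so a shared key is a natural resource.

The main question left open is the existence boundary outside (A). There the jammer may let packets through, the silent sets are balls, and we expect the whole spectrum of $\Sigma$ to matter. The exact keyed value when (B) fails is also open.

## Appendix: Proof of Lemma 1

Put $A=M-t>0$. Sampford [11] proved that, on all of $\mathbb R$,
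$$0<M'<1\qquad\text{and}\qquad M''=M\big(A(A+M)-1\big)>0.$$
Since $h(t)=M(-t)$, the functions $h$ and $A$ are decreasing and convex. Also, $v_0$ is increasing, $v_1$ is decreasing, and $h+M$ is even and convex.

We combine these facts with the following values from the normal table, each accurate to $10^{-4}$.

| $t$ | $h$ | $M$ | $v_0$ | $v_1$ |
|---|---|---|---|---|
| 0 | 0.7979 | 0.7979 | 0.3634 | 0.3634 |
| 1/4 | 0.6458 | 0.9636 | 0.4214 | 0.3125 |
| 1/2 | 0.5092 | 1.1411 | 0.4862 | 0.2685 |
| 1 | 0.2876 | 1.5251 | 0.6297 | 0.1991 |

**(a)** For $t\le1$, we have $1-v_1<0.81<8/(3\pi)\le(h+M)^2/3$. For $t\ge1$, we have $(h+M)^2>1.81^2>3$.

**(b)** The function $Q(t,M(t))$ is even and equals $1-v_0+A(A-h)$. On $[0,1/2]$, we have $A(A-h)\le0.8\cdot0.3<v_0$. For $t\ge1/2$, we have $A(A-h)\le0.65^2<0.48<v_0$.

**(c)** We have $S(0)=\sqrt{2/\pi}$ and $S'=2v_0+v_1-1$. This derivative is at least

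- $2(0.363)+0.312-1=0.038$ on $[0,1/4]$,
- $2(0.421)+0.198-1=0.040$ on $[1/4,1]$,
- $2(0.629)-1=0.258$ on $[1,\infty)$.

This proves the claim about $S$. The function $r$ is odd by (3), and $r=S-h$ increases strictly on $[0,\infty)$.

For $t\le0$, we have $r\le0<M$. For $t>0$, we have $A<M$, so Sampford's inequality and part (b) give $2AM>A(A+M)>1>hM$. Hence $M-r=2A-h>0$.

**(d)** Since $(t+h)'=v_0$, the table gives $0.47<t_1<0.5$. Thus $h_1=1-t_1<0.53$. The hypotheses imply $t>t_1$.

If $t\ge1$, then $(t+2h)'=2v_0-1>0$ on $[1,t]$. Therefore
$$t+h-u\ge t+2h-h_1\ge1+2h(1)-0.53>1,$$
and $Q(t,u)>1$.

If $t<1$, note that $v_0\ge v_0(t_1)=1-h_1$ on $[t_1,t]$. On that interval, $(t+h)'\ge1-h_1$ and $-h'\le h_1$. Integrating gives
$$t+h-1\ge\frac{1-h_1}{h_1}(h_1-h)\ge0.88\,u.$$
Since $h>h(1)>0.28$, we obtain $Q(t,u)\ge(1-0.12u)^2+0.28u>1$.

**(e)** On $[0,1]$, bound $A$ below by its tangent at $1/2$, whose slope is $-v_1(1/2)$. Bound $h$ above by its chord. Then $M-r=2A-h$ is bounded below by an affine function whose endpoint values both exceed $0.72$. Hence
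$$v_1+(M-r)^2>0.19+0.72^2>2/3.$$
For $t\ge1$, we have $rM\ge r(1)M(1)>0.76\cdot1.52>1$. ∎
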